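# Trace-Norm Constrained Learning in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank-Wolfe methods are a standard tool for learning under a trace-norm constraint, and they are usually analyzed by counting oracle calls. Once those calls are paid for, the known analyses charge about $\min\{hm,(h+m)/\epsilon\}/\epsilon^2$ operations to learn an $h\times m$ predictor to accuracy $\epsilon$. We give an algorithm that needs $\tilde O((h+m)/\epsilon^2)$ operations in total for any convex, smooth and Lipschitz loss, including the multiclass logistic loss. This is optimal up to logarithms, since every algorithm must read $\Omega((h+m)/\epsilon^2)$ numbers. We assume nothing about the rank of the optimum or any eigengap, and we use no fast matrix multiplication. We also show that the rank needed for multiclass logistic regression is $\Theta(\epsilon^{-1/3})$, improving the usual $O(1/\epsilon)$.

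## 1 Introduction

This paper studies the problem
$$\min_{W\in\Omega} f(W)=\mathbb E_{(e,\ell)}\big[\ell(We)\big],\qquad \Omega=\{W\in\mathbb R^{h\times m}:\|W\|_*\le\tau\},$$
where an example consists of a feature vector $e\in\mathbb R^m$ and a convex loss $\ell$ on $\mathbb R^h$. A finite sum corresponds to the uniform distribution on a training set. The regime of interest is the one where 1) examples are plentiful, and 2) both $h$ and $m$ are large, so that even touching every entry of $W$ once per example is expensive.

This is the application for which Hazan and Luo (2016) developed variance-reduced projection-free methods. They measured running time by the numbers of gradients and linear optimizations, and later work has improved those numbers. However, the cost of each call grows with the accuracy: the iterates have rank about $1/\epsilon$, so a single prediction $We$ costs about $1/\epsilon$ vector operations. In contrast, stochastic gradient descent learns a norm-bounded *vector* with a constant number of vector operations per example.

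We therefore ask: *can a trace-norm bounded matrix be learned in essentially the time needed to read a statistically sufficient sample?* We show that it can. For $G$-Lipschitz, $L$-smooth losses, our algorithm uses
$$\tilde O\Big(\frac{G^2\tau^2}{\epsilon^2}+\frac{L\tau^2}{\epsilon}\Big)\ \text{examples}\qquad\text{and}\qquad \tilde O\Big((h+m)\frac{(G\tau+L\tau^2)^2}{\epsilon^2}\Big)\ \text{operations}.$$
The operation count includes all predictions, gradients and spectral computations. Table 1 summarizes the results.

| | previous work | **this work** | lower bound (this work) |
|---|---|---|---|
| Operations | $\min\{hm,\frac{h+m}{\epsilon}\}/\epsilon^{2}$ | $(h+m)/\epsilon^2$ | $(h+m)/\epsilon^2$ |
| Rank, logistic loss | $1/\epsilon$ | $1/\epsilon^{1/3}$ | $1/\epsilon^{1/3}$ |

*Table 1: Bounds with $G,L,\tau$ and logarithms suppressed.*

The algorithm keeps the snapshot structure of variance reduction and removes three costs from it.

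- **Predictions.** Most examples are evaluated only on a truncation of the snapshot that has very low rank.
- **Summing gradients.** The snapshot gradient is needed only in operator norm. At each scale, either few directions or few samples suffice, and the product of the two counts is $\tilde O(1/\epsilon^2)$.
- **The constraint.** Each iterate between snapshots is a spectral function of a matrix that changes by rank one per step. A few maintained resolvents let us apply that function.

Section 2 gives the setting and earlier work. Section 3 presents the inner solver and Section 4 the main algorithm. Section 5 contains the lower bounds and the result on rank, and Section 6 the deferred proofs.

## 2 Preliminary and Related Work

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. Let $d=h+m$, let $W^*$ minimize $f$ over $\Omega$, and put $\operatorname{gap}(W)=f(W)-f(W^*)$.

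Every example has $\|e\|\le1$, and its loss is convex, $G$-Lipschitz and $L$-smooth on $\mathbb R^h$. In particular,
$$\tfrac1{2L}\|\nabla\ell(y)-\nabla\ell(z)\|^2\le \ell(y)-\ell(z)-\langle\nabla\ell(z),y-z\rangle\le\tfrac L2\|y-z\|^2. \tag{1}$$
Rescaling $W$ replaces $(\tau,G,L)$ by $(1,G\tau,L\tau^2)$. **We take $\tau=1$ unless $\tau$ is displayed.**

We count operations in exact real arithmetic, with unit cost for scalar elementary functions. Drawing an example costs $O(d)$, and evaluating $\nabla\ell(z)$ costs $O(h)$. As is customary, the SVD of a $p\times q$ matrix is treated as exact, at cost $O(pq\min\{p,q\})$. A matrix has *width* $k$ if it is stored as a sum of $k$ outer products. The notation $\tilde O$ hides polylogarithmic factors in the dimensions and the parameters of the statement.

We use two inequalities from Tropp (2015, Theorems 5.1.1 and 6.1.1). Let $Y_1,\dots,Y_k$ be independent symmetric $d\times d$ matrices with $\|Y_i\|\le b$.

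- *Chernoff.* If $Y_i\succeq0$ and $\mathbb EY_i=I$, then $\frac1k\sum_iY_i\succeq\frac12I$ except with probability at most $d\exp(-k/(8b))$.
- *Bernstein.* If $\mathbb EY_i=0$ and $v=\|\sum_i\mathbb EY_i^2\|$, then $\mathbb E\|\sum_iY_i\|\le\sqrt{2v\ln(2d)}+\frac b3\ln(2d)$.

### 2.1 Example Application: Multiclass Classification

With $h$ classes, an example with label $y$ has the logistic loss
$$\ell(z)=\ln\sum_{c=1}^h \exp(z_c)-z_y.$$
It satisfies our assumptions with $G=\sqrt2$ and $L=1$, whatever the value of $h$. Multi-output Huber regression is also covered. So are multitask learning and bilinear prediction, where $\ell(z)=\phi(\langle a,z\rangle)$ for an example-dependent unit vector $a$ and a smooth Lipschitz convex $\phi$.

### 2.2 Detailed Efficiency Comparisons

Table 2 converts oracle counts into operations. A prediction with a Frank-Wolfe iterate costs $\min\{hm,d/\epsilon\}$, using the better of dense and factored storage.

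| Algorithm | Work on gradients | Additional spectral work |
|---|---|---|
| Projected SGD | $hm/\epsilon^2$ | $1/\epsilon^2$ projections |
| SCGS (Lan and Zhou, 2016) | $\min\{hm,d/\epsilon\}/\epsilon^2$ | $1/\epsilon$ top singular pairs |
| SVRF, STORC (Hazan and Luo, 2016) | $\min\{hm,d/\epsilon\}/\epsilon^2$ | $1/\epsilon$ top singular pairs |
| **Algorithm 2** | $d/\epsilon^2$ | included |

*Table 2: Costs with classical matrix multiplication. Finite-sum methods are run on $1/\epsilon^2$ examples.*

Later variance-reduced Frank-Wolfe methods include those of Yurtsever et al. (2019), Wei et al. (2021) and Beznosikov et al. (2024). They do not lower the middle column, which is already the cost of one pass over the sample.

Faster methods exist when the optimum has low rank or the objective satisfies growth or complementarity conditions (Allen-Zhu et al., 2017; Garber, 2019, 2026). Avron et al. (2012) obtain cheap steps by truncating the rank, without a convergence guarantee for the truncated method. For *linear* losses the task is to estimate a top singular pair, and Oja's algorithm achieves $\tilde O(d/\epsilon^2)$ (Allen-Zhu and Li, 2017). We know of no earlier bound of this order for general smooth losses.

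### 2.3 Variance-Reduced Surrogates

Fix a snapshot $W_0\in\Omega$ and an estimate $Z$ of $\nabla f(W_0)$. Draw $N$ fresh examples and set
$$A=\frac1\lambda\Big(\frac1N\sum_{i=1}^N\nabla\ell_i(W_0e_i)e_i^\top-Z\Big), \tag{2}$$
$$F(W)=\frac1N\sum_{i=1}^N\ell_i(We_i)+\frac\lambda2\|W-A\|_F^2. \tag{3}$$
This is a regularized empirical risk with the gradient correction of Johnson and Zhang (2013). Shamir et al. (2014) use such surrogates in distributed optimization. Two facts matter here: $N$ can be small, and $Z$ needs to be accurate only in operator norm.

**Lemma 1.** *If $N\ge128L/\lambda$, the minimizer $\hat W$ of $F$ over $\Omega$ satisfies*
$$15\,\mathbb E[\operatorname{gap}(\hat W)]\le\operatorname{gap}(W_0)+32\|Z-\nabla f(W_0)\|+8\lambda.$$

The proof, in Section 6, is a stability argument in the manner of Bousquet and Elisseeff (2002) and Lei and Ying (2020).

## 3 Incremental Soft Thresholding

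Our first algorithm minimizes (3) over $\Omega$, for features in $\mathbb R^q$ and an arbitrary $A\in\mathbb R^{h\times q}$. Put $r=\min\{h,q\}$ and $R=1+\|A\|_F+G/\lambda$.

Let $S_\theta(B)$ replace each singular value $s$ of $B$ by $(s-\theta)_+$. It is the minimizer of $\frac12\|W-B\|_F^2+\theta\|W\|_*$ (Cai et al., 2010). The algorithm stores one point $z_i\in\mathbb R^h$ per example and maintains
$$B=A-\frac1{\lambda N}\sum_{i=1}^N\nabla\ell_i(z_i)e_i^\top . \tag{4}$$
Note that $\|B\|\le R$ always. The inner loop is proximal MISO (Mairal, 2015; Lin et al., 2015), a close relative of proximal SDCA (Shalev-Shwartz and Zhang, 2016). We choose it because a step changes $B$ by rank one, regardless of the rank of $A$.

**Algorithm 1: Incremental Soft Thresholding**

1. Set $[\theta_-,\theta_+]=[0,R]$.
2. Repeat for at most $K$ rounds:
   - Set $\theta=(\theta_-+\theta_+)/2$ and all $z_i=0$, and form $B$.
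   - For $T$ steps: draw $i$ uniformly, compute $z$ with $\|z-S_\theta(B)e_i\|\le\rho$, set $z_i=z$, and update $B$.
   - Compute $X=S_\theta(B)$ by an SVD.
   - If $\|X\|_*>1+\beta$, set $\theta_-=\theta$. If $\|X\|_*<1-\beta$, set $\theta_+=\theta$. In the remaining case, leave the loop.
3. Return the Frobenius projection of $X$ onto $\Omega$.

**Theorem 1.** *Let $N\ge4L/\lambda$ and $0<\eta\le1$. With*
$$\beta=\frac{\eta^2}{32R},\quad K=\Big\lceil\log_2\frac{R\sqrt r}\beta\Big\rceil,\quad \rho^2=\frac{\eta\beta^2}{8KrN},\quad T=\Big\lceil4N\ln\frac R\rho\Big\rceil,$$
*the output $\tilde W$ of Algorithm 1 satisfies $\mathbb E\|\tilde W-\hat W\|_F\le\eta$. The algorithm uses $\tilde O(N)$ loss gradients and $\tilde O(hq(N+r))$ operations.*

We first record a consequence for strongly convex problems.

**Corollary 1.** *Let $f$ be an average over $n$ examples and let $\mu=L/\alpha$. Then $f+\frac\alpha2\|\cdot\|_F^2$ can be minimized over $\Omega$ to expected accuracy $\epsilon$ with $\tilde O(n+\mu)$ loss gradients and $\tilde O(hm(n+\mu+\min\{h,m\}))$ operations. The dependence on $1/\epsilon$ is polylogarithmic.*

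*Proof.* Repeat each example $\lceil4\mu/n\rceil$ times. Apply Theorem 1 with $A=0$, $\lambda=\alpha$ and $\eta=\min\{1,\epsilon/(G+\alpha)\}$. The objective is $(G+\alpha)$-Lipschitz on $\Omega$. ∎

Hazan and Luo asked for a gradient count linear in $\mu$, and for a logarithmic number of linear optimizations. Corollary 1 is a running-time counterpart for their application. When $n\ge\min\{h,m\}$, all its SVDs together cost no more than polylogarithmically many dense passes over the data.

The theorem rests on two lemmas about a single round.

**Lemma 2.** *Fix $\theta\in[0,R]$ and suppose $\|B\|\le R$ throughout. After $\tilde O(hqr)$ preprocessing, each of the following takes $\tilde O(hq)$ operations: adding a given rank-one matrix to $B$, and computing $S_\theta(B)e$ to error $\rho$ for a given $e$ with $\|e\|\le1$.*

The proof, in Section 6, uses rational approximation of $|x|$, an idea going back to Newman (1964). Fast updating of spectral decompositions (Gu and Eisenstat, 1994) is a related approach.

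**Lemma 3.** *Let $Y_\theta$ minimize $F_\theta=F+\lambda\theta\|\cdot\|_*$ over all matrices. A round with threshold $\theta$ ends with $\mathbb E\|X-Y_\theta\|_F^2\le2N\rho^2$.*

*Proof.* Let $M\le F_\theta$ be the model obtained by replacing each $\ell_i$ by its tangent at $z_i$. It is $\lambda$-strongly convex, and its minimizer is $X=S_\theta(B)$. Define
$$u=\min F_\theta-\min M,\qquad \gamma_i=\ell_i(Xe_i)-\ell_i(z_i)-\langle\nabla\ell_i(z_i),Xe_i-z_i\rangle.$$
Then $\frac1N\sum_i\gamma_i=F_\theta(X)-M(X)\ge u$. Also $u\ge M(Y_\theta)-M(X)\ge\frac\lambda2\|X-Y_\theta\|_F^2$.

A step with index $i$ adds an affine function to $M$. By (1), its value at $X$ is at least $(\gamma_i-L\rho^2/2)/N$, and its gradient has squared Frobenius norm at most $(4L\gamma_i+2L^2\rho^2)/N^2$. By strong convexity, $\min M$ increases by at least
$$\frac{\gamma_i-L\rho^2/2}{N}-\frac{2L\gamma_i+L^2\rho^2}{\lambda N^2}\ge\frac{\gamma_i/2-L\rho^2}{N}.$$
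The next value of $u$ therefore has conditional expectation at most $(1-\frac1{2N})u+L\rho^2/N$. Initially $u\le\frac1N\sum_i\gamma_i\le LR^2/2$. After $T$ steps,
$$\mathbb E\|X-Y_\theta\|_F^2\le\frac L\lambda\big(R^2\exp(-T/(2N))+4\rho^2\big)\le2N\rho^2. \qquad ∎$$

*Proof of Theorem 1.* The cost follows from Lemma 2. For correctness, adding the strong convexity inequalities of $F_\theta$ and $F_{\theta'}$ gives
$$\|Y_\theta-Y_{\theta'}\|_F^2\le(\theta'-\theta)\big(\|Y_\theta\|_*-\|Y_{\theta'}\|_*\big). \tag{5}$$
Hence $\|Y_\theta\|_*$ is nonincreasing in $\theta$, and $\|Y_\theta-Y_{\theta'}\|_F\le\sqrt r\,|\theta-\theta'|$.

Optimality gives $Y_\theta=S_\theta(B)$ for the matrix (4) with $z_i=Y_\theta e_i$, so $Y_R=0$. If $\|Y_0\|_*\le1$, put $\theta^*=0$. Otherwise choose $\theta^*\in[0,R]$ with $\|Y_{\theta^*}\|_*=1$, by continuity. In both cases $Y_{\theta^*}=\hat W$.

By Lemma 3 and Markov's inequality, every round has $\|X-Y_\theta\|_*\le\beta$, except with total probability at most $2KrN\rho^2/\beta^2=\eta/4$. On this event, monotonicity shows that the search interval always contains $\theta^*$. There are two ways to finish.

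- If the loop is left through its last case, then $|\|Y_\theta\|_*-1|\le2\beta$. Inequality (5) gives $\|Y_\theta-\hat W\|_F^2\le2\beta R$, both when $\|\hat W\|_*=1$ and when $\theta^*=0$.
- Otherwise the last round has $|\theta-\theta^*|\le R2^{-K}$, so $\|Y_\theta-\hat W\|_F\le\beta$.

Either way, $\|X-\hat W\|_F\le\beta+\sqrt{2\beta R}\le\eta/2$, and projecting does not increase this distance. The exceptional event contributes at most $\eta/2$ to the expectation, because $\Omega$ has diameter $2$. ∎

## 4 Variance Reduction with Sketched Snapshots

Our main algorithm computes a low-rank estimate of the snapshot gradient. The surrogate (3) then involves only $\tilde O(1/\epsilon)$ feature directions, and Algorithm 1 solves it in that subspace.

**Algorithm 2: Variance Reduction with Sketched Snapshots**

Set $W_0=0$. For $t=1,2,\dots$:

1. Compute an estimate $Z$ of $\nabla f(W_{t-1})$ with accuracy $\delta$, using Lemma 5 below.
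2. Draw $N$ fresh examples and form $A$ from (2), with snapshot $W_{t-1}$, as a sum of outer products.
3. Compute an orthonormal basis $V\in\mathbb R^{m\times q}$ for the span of $e_1,\dots,e_N$ and the right factors of $Z$.
4. Run Algorithm 1 with features $V^\top e_i$, matrix $AV$ and accuracy $\eta$, obtaining $\tilde W$.
5. Store $W_t=\tilde WV^\top$ by its thin SVD.

**Theorem 2.** *In epoch $t$, use*
$$\Delta=G2^{1-t},\quad\delta=\frac\Delta{16},\quad\lambda=\frac\Delta8,\quad N=\Big\lceil\frac{128L}\lambda\Big\rceil,\quad\eta=\frac\Delta{5G}.$$
*Then $W_t\in\Omega$ and $\mathbb E[\operatorname{gap}(W_t)]\le G2^{-t}$. Epoch $t$ draws $\tilde O(G^2/\Delta^2+L/\Delta)$ examples and takes $\tilde O(d(G+L)^2/\Delta^2)$ operations.*

The bound announced in the introduction follows at once.

**Corollary 2.** *For any radius $\tau$ and any $\epsilon\le G\tau$, Algorithm 2 finds $W\in\Omega$, in factored form, with $\mathbb E[\operatorname{gap}(W)]\le\epsilon$. It uses $\tilde O(G^2\tau^2/\epsilon^2+L\tau^2/\epsilon)$ examples and $\tilde O((h+m)(G\tau+L\tau^2)^2/\epsilon^2)$ operations.*

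*Proof.* Rescale, run $\lceil\log_2(G\tau/\epsilon)\rceil$ epochs, and sum the geometrically growing costs. ∎

The main work is in Step 1. We first show how to average outer products with amortized cost $\tilde O(d)$ per sample.

**Lemma 4.** *Let $(a,b)\in\mathbb R^h\times\mathbb R^m$ be random with $\|a\|,\|b\|\le1$, and let $0<\delta\le1$. With $\tilde O(1/\delta^2)$ independent samples and $\tilde O(d/\delta^2)$ operations, one can compute a matrix $C$ of width $\tilde O(1/\delta)$ such that $\mathbb E\|C-\mathbb E[ab^\top]\|\le\delta$. Moreover, $\|C\|=\tilde O(1)$ always.*

Frequent Directions (Liberty, 2013) reaches this accuracy and width at cost $O(d/\delta)$ per sample; see Huang (2018) for faster randomized variants. Our proof applies deflation, as in Hutch++ (Meyer et al., 2021), at every scale. The deflating subspaces are controlled by a standard Nyström estimate (Rudi et al., 2015).

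*Proof.* Let $x=(a;b)/\sqrt2\in\mathbb R^d$ and $\Sigma=\mathbb E[xx^\top]$. The target is twice an off-diagonal block of $\Sigma$. Set
$$J=\lceil\log_2(12/\delta)\rceil,\qquad k_j=\lceil16\cdot2^j\ln(d2^J)\rceil,\qquad n_j=\lceil4J^22^{2J-j}\ln(2d)\rceil .$$

**Construction.** Draw $k_J$ samples and orthonormalize them in order. For $1\le j\le J$, let $Q_j$ project onto the orthogonal complement of the first $k_j$ samples. Put $Q_0=I$ and $\Sigma_j=Q_j\Sigma Q_j$.

For each $0\le j<J$, let $\hat\Sigma_j$ be the average of $Q_jxx^\top Q_j$ over $n_j$ fresh samples. Define
$$\hat\Sigma=\sum_{j=0}^{J-1}\big(\hat\Sigma_j-Q_{j+1}\hat\Sigma_jQ_{j+1}\big), \tag{6}$$
and let $C$ be twice its upper right block. Each summand is a difference of positive semidefinite matrices of norm at most $1$, so $\|C\|\le2J$.

**The residual covariances are small.** Fix $j\ge1$ and let $P=\Sigma+2^{-j}I$. The matrix $P^{-1/2}(xx^\top+2^{-j}I)P^{-1/2}$ has mean $I$ and norm at most $2^{j+1}$. By the Chernoff inequality, except with probability $2^{-J}$, the empirical second moment $\bar\Sigma$ of the first $k_j$ samples satisfies
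$$\Sigma\preceq2\bar\Sigma+2^{-j}I.$$
Since $Q_j\bar\Sigma Q_j=0$, this implies $\|\Sigma_j\|\le2^{-j}$. As $\|\Sigma_j\|\le1$ always, we obtain $\mathbb E\|\Sigma_j\|\le2^{1-j}$. This bound also holds for $j=0$.

**Error.** Condition on the projections. The centered matrices $Q_jxx^\top Q_j-\Sigma_j$ have norm at most $1$ and second moment at most $\Sigma_j$. The Bernstein inequality, followed by Jensen's inequality over the projections, gives
$$\mathbb E\|\hat\Sigma_j-\Sigma_j\|\le\sqrt{\frac{2^{2-j}\ln(2d)}{n_j}}+\frac{\ln(2d)}{3n_j}\le\frac{2\cdot2^{-J}}{J}.$$
The subspaces are nested, so $\Sigma=\Sigma_J+\sum_{j<J}(\Sigma_j-Q_{j+1}\Sigma_jQ_{j+1})$. Comparing with (6),
$$\mathbb E\|\hat\Sigma-\Sigma\|\le\mathbb E\|\Sigma_J\|+2\sum_{j<J}\mathbb E\|\hat\Sigma_j-\Sigma_j\|\le6\cdot2^{-J}\le\frac\delta2.$$

**Cost.** The orthonormalization costs $O(dk_J^2)=\tilde O(d/\delta^2)$. It provides matrices $U_j$, with at most $k_{j+1}$ orthonormal columns, such that $Q_j-Q_{j+1}=U_jU_j^\top$.

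We never form $\hat\Sigma_j$. We accumulate only $H_j=\hat\Sigma_jU_j$, at cost $O(dk_{j+1})$ per sample, and use the identity
$$\hat\Sigma_j-Q_{j+1}\hat\Sigma_jQ_{j+1}=H_jU_j^\top+U_jH_j^\top-U_j(U_j^\top H_j)U_j^\top .$$
Level $j$ costs $O(dn_jk_{j+1}+dk_{j+1}^2)=\tilde O(d4^J)$, and the total width is $O(k_J)$. ∎

Lemma 4 does not account for producing the samples, and a prediction with the whole snapshot is too expensive. We avoid it by multilevel Monte Carlo (Giles, 2008), with rank as the level.

**Lemma 5.** *Given the thin SVD of $W\in\Omega$ and $0<\delta\le G$, one can compute $Z$ of width $\tilde O(G/\delta)$ with $\mathbb E\|Z-\nabla f(W)\|\le\delta$ and $\|Z\|=\tilde O(G)$. This takes $\tilde O(G^2/\delta^2)$ examples and $\tilde O(dG(G+L)/\delta^2)$ operations.*

*Proof.* Let $W^{(p)}$ keep the largest $2^p-1$ singular values of $W$, so that $W^{(0)}=0$. The $k$th singular value of $W$ is at most $1/k$. Therefore
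$$\|W-W^{(p)}\|\le2^{-p},\qquad\|W^{(p)}-W^{(p-1)}\|\le2^{1-p}.$$
Take $P=\max\{0,\lceil\log_2(2L/\delta)\rceil\}$. By smoothness, $\|\nabla f(W)-\nabla f(W^{(P)})\|\le\delta/2$.

For a random example, define $a_0=\nabla\ell(0)$ and $a_p=\nabla\ell(W^{(p)}e)-\nabla\ell(W^{(p-1)}e)$ for $p\ge1$. Then
$$\nabla f(W^{(P)})=\sum_{p=0}^P\mathbb E[a_pe^\top],$$
and $\|a_p\|\le s_p$, where $s_0=G$ and $s_p=\min\{2G,L2^{1-p}\}$.

Estimate each term to error $\delta'=\delta/(2P+2)$. If $s_p\le\delta'$, use zero. Otherwise apply Lemma 4 to $(a_p/s_p,e)$ with accuracy $\delta'/s_p$, and multiply the result by $s_p$. The sum $Z$ has the stated error, width and norm.

Level $p$ draws $\tilde O(s_p^2/\delta^2)$ examples, and computing $a_p$ costs $O(2^pd)$ for each. The operation count follows because $2^ps_p^2\le4GL$ for $p\ge1$. ∎

*Proof of Theorem 2.* We use induction on $t$, starting from $\operatorname{gap}(0)\le G$.

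The features $e_i$ and the rows of $A$ lie in the range of $V$. Replacing $W$ by $WVV^\top$ thus preserves the predictions in (3), and it increases neither $\|W-A\|_F$ nor $\|W\|_*$. So the restriction in Step 4 does not change the minimizer $\hat W$.

Suppose $\mathbb E[\operatorname{gap}(W_{t-1})]\le\Delta$. Lemmas 1 and 5 give
$$15\,\mathbb E[\operatorname{gap}(\hat W)]\le\Delta+32\delta+8\lambda=4\Delta.$$
Since $f$ is $G$-Lipschitz in Frobenius norm, Theorem 1 yields $\mathbb E[\operatorname{gap}(W_t)]\le4\Delta/15+\Delta/5\le\Delta/2$.

For the cost, let $k=(G+L)/\Delta\ge1$. The numbers $N$ and $q$, the widths of $Z$ and $A$, and the rank of $W_{t-1}$ are all $\tilde O(k)$. Step 1 costs $\tilde O(dk^2)$ by Lemma 5. Each of the following also costs $\tilde O(dk^2)$: the $N$ predictions in (2), the basis $V$, the products $AV$ and $V^\top e_i$, and the final thin SVD. Algorithm 1 costs $\tilde O(hq(N+q))=\tilde O(dk^2)$, since its parameter $R$ is polynomial in $d$ and $k$. Examples are drawn only in Steps 1 and 2. ∎

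## 5 Lower Bounds and the Rank of the Predictor

The running time cannot be improved by reading only part of each example. The argument is a standard one for learning from partially observed features; compare Hazan and Koren (2012).

**Theorem 3.** *Consider randomized algorithms that adaptively read at most $Q$ coordinates of independent examples and return $W\in\Omega$ with $\mathbb E[\operatorname{gap}(W)]\le\epsilon$ on every instance.*

*(a) For linear losses and $\epsilon\le G\tau/4$, one needs $Q>\max\{h,m\}G^2\tau^2/(128\epsilon^2)$.*

*(b) For the logistic loss with $h=2$, $\tau=1$, $\epsilon\le1/16$ and $m\ge1/\epsilon$, one needs $Q>m/(512\epsilon^2)$.*

*Proof.* Draw $s$ uniformly from $\{\pm1\}^m$. Given $s$, let $x$ have independent coordinates in $\{\pm1/\sqrt m\}$ and mean $\gamma s/\sqrt m$. Each coordinate that is read reveals at most $\gamma^2$ nats about $s$. Let $\mathcal T$ be the transcript, including the algorithm's randomness. Pinsker's inequality and the independence of the $s_j$ give
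$$\mathbb E\big\|\mathbb E[s\mid\mathcal T]\big\|^2\le2\sum_jI(s_j;\mathcal T)\le2I(s;\mathcal T)\le2Q\gamma^2.$$
If $Q\le m/(8\gamma^2)$, every output $w$ with $\|w\|\le1$ therefore satisfies
$$\mathbb E\langle w,s\rangle\le\sqrt m/2. \tag{7}$$

(a) Suppose $m\ge h$. Take $e=x$, $\ell(z)=-Gz_1$ and $\gamma=4\epsilon/(G\tau)$. The optimal value is $-G\tau\gamma$. Applying (7) to the first row of $W/\tau$ shows that the expected gap is at least $2\epsilon$. If $h>m$, draw $x$ in $\mathbb R^h$ instead, fix a unit vector $e$, and use $\ell(z)=-G\langle x,z\rangle$.

(b) Draw the label uniformly, and let $e=x$ for the first label and $e=-x$ for the second. The loss is $\phi(\langle w,x\rangle)$, where $\phi(u)=\ln(1+\exp(-u))$ and $w$ is the difference of the two rows of $W$. This $w$ ranges over the ball of radius $\sqrt2$.

We have $0\le\phi(u)-\ln2+u/2\le u^2/8$. Comparing with $w=\sqrt{2/m}\,s$ and using (7), the expected gap is at least
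$$\frac\gamma{2\sqrt2}-\frac{\gamma^2}4-\frac1{4m}.$$
This exceeds $\epsilon$ for $\gamma=8\epsilon$. ∎

The rank of the output determines the cost of later predictions. The usual guarantee is $O(1/\epsilon)$ (Hazan, 2008; Shalev-Shwartz et al., 2011). For the logistic loss we can do better by applying randomized rank reduction (So et al., 2008) to the small singular values only.

**Theorem 4.** *Consider the multiclass logistic loss.*

*(a) Let $k^2\ge6\tau$. From the thin SVD of any $W\in\Omega$, one can compute in $O(dk\operatorname{rank}W)$ operations a random $W'\in\Omega$ of rank at most $2k$ with $\mathbb Ef(W')\le f(W)+16\tau^2/k^3$.*

*(b) For $\tau=1$ and every $k$, there is an instance on which every $W\in\Omega$ of rank at most $k$ has $\operatorname{gap}(W)\ge1/(256(k+1)^3)$.*

For fixed $\tau$, the output of Algorithm 2 can thus be compressed to rank $O(\epsilon^{-1/3})$ within the same time bound. The proof is in the next section.

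## 6 Omitted Proofs

**Proof of Lemma 1.** For $W\in\Omega$, inequality (1) and the optimality of $W^*$ give $\mathbb E\|\nabla\ell(We)-\nabla\ell(W^*e)\|^2\le2L\operatorname{gap}(W)$. Define
$$\phi_i(W)=\ell_i(We_i)-\langle\nabla\ell_i(W_0e_i),We_i\rangle,\qquad \phi(W)=\mathbb E\phi_i(W)=f(W)-\langle\nabla f(W_0),W\rangle.$$
It follows that, for fixed $W\in\Omega$,
$$\mathbb E\|\nabla\phi_i(W)\|_F^2\le4L\big(\operatorname{gap}(W)+\operatorname{gap}(W_0)\big). \tag{8}$$
Up to an additive constant, $F(W)=\frac1N\sum_i\phi_i(W)+\langle Z,W\rangle+\frac\lambda2\|W\|_F^2$.

Replace the first example by an independent one, with function $\phi'$, and let $\hat W'$ be the new minimizer. Put $a=\|\nabla\phi'(\hat W)\|_F$ and $b=\|\nabla\phi_1(\hat W')\|_F$. These two variables have the same law. Strong convexity of the two objectives gives
$$\lambda N\|\hat W-\hat W'\|_F^2\le\phi'(\hat W)-\phi'(\hat W')+\phi_1(\hat W')-\phi_1(\hat W)\le(a+b)\|\hat W-\hat W'\|_F .$$
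By exchangeability, convexity and (8),
$$\mathbb E\Big[\phi(\hat W)-\frac1N\sum_i\phi_i(\hat W)\Big]=\mathbb E[\phi'(\hat W)-\phi'(\hat W')]\le\frac{\mathbb E[a(a+b)]}{\lambda N}\le\frac{2\,\mathbb Ea^2}{\lambda N}\le\frac{\mathbb E[\operatorname{gap}(\hat W)]+\operatorname{gap}(W_0)}{16}.$$
Combine this with $F(\hat W)\le F(W^*)$, $\|W^*\|_F\le1$ and $\|\hat W-W^*\|_*\le2$ to get
$$\mathbb E[\operatorname{gap}(\hat W)]\le2\|Z-\nabla f(W_0)\|+\frac\lambda2+\frac{\mathbb E[\operatorname{gap}(\hat W)]+\operatorname{gap}(W_0)}{16}.$$
Rearranging proves the lemma. ∎

**Proof of Lemma 2.** For $0<\kappa\le1$ and an integer $J$, let $t_j=\exp(j\kappa)$ and
$$\psi(x)=\frac{2\kappa}\pi\sum_{|j|\le J}\frac{t_jx^2}{x^2+t_j^2}.$$
For $x\ne0$, the same sum over all integers equals $|x|\frac\kappa\pi\sum_j\operatorname{sech}(j\kappa-\ln|x|)$. The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\omega/2)$. By Poisson summation, the factor multiplying $|x|$ differs from $1$ by at most
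$$2\sum_{k\ge1}\operatorname{sech}(\pi^2k/\kappa)\le8\exp(-\pi^2/\kappa).$$
Bounding the omitted terms by geometric series gives, for $|x|\le2R$,
$$\big|\psi(x)-|x|\big|\le16R\exp(-\pi^2/\kappa)+(1+4R^2)\exp(-J\kappa).$$
This is at most $\rho$ for suitable $1/\kappa=O(\ln(R/\rho))$ and $J=O(\ln^2(R/\rho))$.

For $s\ge0$ we have $(s-\theta)_+=s+\frac12(|s-\theta|-|s+\theta|)$. With $\zeta_j=\theta+\mathrm it_j$, partial fractions give
$$s+\frac{\psi(s-\theta)-\psi(s+\theta)}2=s-\frac{2\kappa}\pi\sum_{|j|\le J}t_j^2\operatorname{Im}\frac s{s^2-\zeta_j^2}.$$
Applying this to the singular values of $B$ shows that
$$B-\frac{2\kappa}\pi\sum_{|j|\le J}t_j^2\operatorname{Im}\big[B(B^\top B-\zeta_j^2I)^{-1}\big] \tag{9}$$
is within $\rho$ of $S_\theta(B)$ in operator norm. The inverses always exist, because $\zeta_j^2\notin[0,\infty)$.

Since $B(B^\top B-\zeta^2I)^{-1}=(BB^\top-\zeta^2I)^{-1}B$, we may work with the smaller Gram matrix. We store $B$ and the $2J+1$ inverses of size $r\times r$, at initial cost $O(hqr+Jr^3)$. Applying (9) to a vector costs $O(Jhq)$. A rank-one change of $B$ changes the Gram matrix by rank at most two, and the factors of this change cost $O(hq)$ to compute. The Woodbury identity then updates each inverse in $O(r^2)$ operations. ∎

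**Proof of Theorem 4.** (a) Write $W=\sum_j\sigma_ju_jv_j^\top$ with decreasing $\sigma_j$. Keep the first $k$ terms. Replace the rest by the average of $k$ independent copies of
$$\Big(\sum_{j>k}\xi_j\sqrt{\sigma_j}\,u_j\Big)\Big(\sum_{j>k}\xi_j\sqrt{\sigma_j}\,v_j\Big)^\top,$$
where the $\xi_j$ are independent random signs. Each copy is unbiased and has trace norm $\sum_{j>k}\sigma_j$. Hence $W'\in\Omega$ and $\mathbb EW'=W$.

Fix an example and let $\nu=(W'-W)e$. The coordinate $\nu_c$ is a sum of $k$ independent copies of $\xi^\top H\xi$, where $H$ has zero diagonal and
$$H_{ab}=\tfrac1k\sqrt{\sigma_a\sigma_b}\,(u_a)_c\langle v_b,e\rangle\qquad(a\ne b,\ \ a,b>k).$$
Orthonormality gives $\|H\|_F\le\sigma_{k+1}/k\le\tau/k^2\le1/6$.

Decoupling (Vershynin, 2018, Theorem 6.1.1) gives $\mathbb E\exp(\xi^\top H\xi)\le\mathbb E\exp(4\xi^\top H\xi')$ for an independent copy $\xi'$. Replacing both sign vectors by standard Gaussians can only increase the right side. Writing $s_j(H)$ for the singular values of $H$, we obtain
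$$\mathbb E\exp(\xi^\top H\xi)\le\prod_j\big(1-16s_j(H)^2\big)^{-1/2}\le\exp(16\|H\|_F^2).$$
Thus $\mathbb E\exp(\nu_c)\le\exp(16\tau^2/k^3)$. With $p=\operatorname{softmax}(We)$, Jensen's inequality and $\mathbb E\nu=0$ give
$$\mathbb E[\ell(W'e)]-\ell(We)=\mathbb E\ln\sum_cp_c\exp(\nu_c)\le\frac{16\tau^2}{k^3}.$$

(b) Take $h=m=2k+2$ and $W^*=I/m$. Let $e$ be a uniformly random standard basis vector, and draw the label from $\operatorname{softmax}(W^*e)$. Then $\nabla f(W^*)=0$.

On $\Omega$ all scores lie in $[-1,1]$, so every class has probability at least $1/(8m)$. The Hessian of $\ell$ there is at least $\Pi/(8m)$, where $\Pi=I-\mathbf 1\mathbf 1^\top/m$. Consequently
$$\operatorname{gap}(W)\ge\frac{\|\Pi W-\Pi/m\|_F^2}{16m^2}.$$
The matrix $\Pi/m$ has $m-1$ singular values equal to $1/m$, while $\Pi W$ has rank at most $k$. The numerator is therefore at least $(m-1-k)/m^2=1/(2m)$, and $\operatorname{gap}(W)\ge1/(32m^3)$. ∎

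## 7 Conclusion and Open Problems

For smooth losses, a trace-norm bounded matrix can be learned at the optimal statistical rate with polylogarithmically many vector operations per example. Our bounds are tight, up to logarithms, in $h$, $m$ and $\epsilon$.

Three questions remain. The upper and lower bounds on time differ by the factor $(1+L\tau/G)^2$, and we do not know whether it can be removed, or whether nonsmooth losses can be learned in the same time. Our cost depends on $m$ even when the features are sparse, and a bound in terms of the number of nonzero features would be useful for text data. Finally, the analysis assumes exact arithmetic, so numerical stability and practical performance remain to be studied.
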